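\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\vol}{vol}

\title{Explainable $k$-means. Two leaves per cluster are enough!}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A threshold tree with one leaf per cluster can cost $\Omega(k)$ times more than the optimal $k$-means clustering. Makarychev and Shan (STOC 2022) lowered this ratio to $O(\frac1\delta\log^2k\log\log k)$ using $(1+\delta)k$ leaves, but their guarantee controls the number of leaves of a cluster only on average. We ask how many leaves the most complicated cluster needs, and show that the answer is two. Our algorithm attains the same ratio with a tree in which at most $\delta k$ clusters have two leaves and all others have one. The ratio is optimal up to the $\log\log k$ factor.

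The number two is the exponent of the objective. For the $\ell_p^p$ objective with at most $m$ leaves per cluster, we prove that the price of explainability is polylogarithmic if $m\ge p$, and equals $k^{p/m-1}$ up to polylogarithmic factors if $m<p$.
\end{abstract}

\section{Introduction}

This paper is about how short the description of each cluster can be in explainable clustering. In the model of \citet*{DFMR20}, a data set $X\subset\bbR^d$ is clustered by a \emph{threshold tree}, whose internal nodes compare one coordinate with a threshold. Each of the $k$ leaves is a cluster. Thus, a cluster is an axis-parallel box, and a single rule explains it. The \emph{price of explainability} is the worst-case ratio between the costs of the best such clustering and the best unconstrained one. For $k$-means, this price is $\tilde\Theta(k)$.

\citet*{FMR20} suggested growing more than $k$ leaves and letting several of them belong to the same cluster. \citet{MS22} proved that this helps enormously: with $(1+\delta)k$ leaves and $k$ clusters, the price drops to $O(\frac1\delta\log^2k\log\log k)$. Their algorithm copies a center to both sides of a cut whenever the cut passes close to it. A cluster is then a union of boxes. For any given cluster, the expected number of boxes is at most $1+\delta$. However, a center may be copied repeatedly, and the analysis gives no constant bound that holds for all $k$ clusters at once.

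To understand a cluster, one has to read all of its rules. It is little comfort that the other clusters are simple. This leads to the following question.
\begin{quote}
\emph{What is the price of explainability if every cluster may use at most $m$ leaves?}
\end{quote}
One might expect the price of $k$-means to decrease gradually with $m$, say as $k^{1/m}$. We show that the entire drop from linear to polylogarithmic occurs between $m=1$ and $m=2$.

\subsection{Our Results}

Our algorithm receives a set $C$ of $k$ centers and returns a threshold tree $\calT$ whose leaves are labeled with these centers. It does not look at the data. We write $\calT(x)$ for the label of the leaf that contains $x$.

\begin{theorem}\label{thm:main}
There is a randomized algorithm with expected polynomial running time that, given $k$ centers $C\subset\bbR^d$ and $\delta\in(0,1)$, returns a threshold tree $\calT$ with the following properties. Every center labels one or two leaves, and at most $\delta k$ centers label two. For every $x\in\bbR^d$,
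\[
\E\,\|x-\calT(x)\|_2^2\le O\big(\tfrac1\delta\log^2k\log\log k\big)\cdot\min_{c\in C}\|x-c\|_2^2 .
\]
\end{theorem}

The bounds on the number of leaves hold always. Taking $C$ to be an optimal set of centers and summing over $x\in X$, we get the corresponding bound on the price of explainability. The ratio is the one that \citet{MS22} obtained without the two-leaf restriction. They also proved a lower bound of $\Omega(\frac1\delta\log^2k)$ for all trees with $(1+\delta)k$ leaves, when $k>500$ and $\ln^3k/\sqrt k<\delta<1/100$. In this range, Theorem~\ref{thm:main} is therefore optimal up to the $\log\log k$ factor.

For $k$-medians, one leaf per cluster already gives a logarithmic price, while $k$-means needs two. The next two theorems place these facts in a general pattern for the $\ell_p^p$ objective.

\begin{theorem}\label{thm:general}
Fix a real $p\ge1$ and an integer $m\ge1$. There is a randomized algorithm with expected polynomial running time that, given $C$ and $\delta\in(0,1)$, returns a threshold tree $\calT$ with at most $(1+\delta)k$ leaves in which every center labels at most $m$ leaves. For every $x\in\bbR^d$,
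\[
\E\,\|x-\calT(x)\|_p^p\le \min_{c\in C}\|x-c\|_p^p\cdot
\begin{cases}
O(\delta^{1-p}\log^pk\log\log k),&\text{if }m>p;\\
O(\delta^{1-p}\,k^{p/m-1}\log^{p+1}k),&\text{if }m\le p.
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix a real $p\ge1$ and an integer $m\ge1$. For every sufficiently large $k$, there is a data set $X$ such that every threshold tree with at most $k$ clusters and at most $m$ leaves per cluster has $\ell_p^p$ cost
\[
\Omega\big(k^{p/m-1}+\log^pk\big)\cdot\OPT_k(X).
\]
\end{theorem}

Hence, the price is polylogarithmic \emph{if and only if $m\ge p$}. For example, for $p=3$, it is $\tilde\Theta(k^2)$ with one leaf per cluster, $\tilde\Theta(\sqrt k)$ with two, and polylogarithmic with three. Our upper and lower bounds differ by a $\log\log k$ factor when $m>p$ or $m=p=2$, and by a polylogarithmic factor otherwise. We do not close these gaps.

\subsection{Related Work}

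\citet{DFMR20} proved upper bounds of $O(k)$ for $k$-medians and $O(k^2)$ for $k$-means with one leaf per cluster. Nearly tight bounds followed in the works of \citet{MS21}, \citet{GJPS21}, \citet{EMN22}, and \citet{CH22}. The price for $k$-medians is $\Theta(\log k)$ \citep{GPSY23,MS23}. For $k$-means, it is $\Omega(k)$ \citep{GJPS21,EMN22} and $O(k\log\log k)$ \citep{GPSY23}. For the $\ell_p^p$ objective, \citet{GJPS21} proved bounds of $\Omega(k^{p-1})$ and $O(k^{p-1}\log^2k)$, and \citet{K26} gave an upper bound of $O(k^{p-1}\log\log k)$ for $p>2$. So the case $m=1$ of Theorems~\ref{thm:general} and~\ref{thm:lower} is known, as is the upper bound for $p=1$. We are not aware of earlier work on a limit of $m\ge2$ leaves per cluster.

The closest paper is that of \citet{MS22}. We borrow from it the random cuts around a median, the sharing of centers near a cut, the comparison of radius and diameter (Lemma~\ref{lem:node}(a)), the halving of the diameter in logarithmic time, and the use of fallback centers. What we add is a construction that fixes the shape of the tree before the thresholds, a pruning step in which each center selects its leaves in hindsight, and the analysis of this step. One of our two hard instances uses random grid points, as in \citet{MS21,MS22}. The other uses Reed--Solomon codes. An algebraic instance for $m=1$ appears in \citet{GJPS21}.

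\section{Preliminaries}

We fix $p$ and $m$, and write $\|\cdot\|$ for the $\ell_p$ norm. The notation $A\lesssim B$ means $A=O(B)$. Hidden constants depend only on $p$ and $m$. We assume that $k\ge3$ and that the centers are distinct. We count arithmetic on reals and sampling of reals as unit-time operations, and we ignore events of probability zero.

A \emph{cut} $(i,\xi)$ sends a point $x$ left if $x_i\le\xi$ and right otherwise. It \emph{separates} two points if it sends them in different directions. A threshold tree is a binary tree with a cut at each internal node. A tree has $k$ clusters with at most $m$ leaves each if its leaves are divided into $k$ groups of size at most $m$. Each group has a center in $\bbR^d$, and $\calT(x)$ is the center of the group that receives $x$. We let $\cost(X,\calT)=\sum_{x\in X}\|x-\calT(x)\|^p$ and $\OPT_k(X)=\min_{|C|=k}\sum_{x\in X}\min_{c\in C}\|x-c\|^p$.

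We will use the following standard fact.

\begin{lemma}\label{lem:product}
Let $(F_t)$ and $(H_t)$ be nonnegative sequences adapted to a filtration $(\calF_t)$. Suppose that always $\sum_t\E[F_t\mid\calF_{t-1}]\le A$ and $\sum_t\E[H_t\mid\calF_{t-1}]\le A'$. Then $\E\sum_{s\ne t}F_sH_t\le2AA'$.
\end{lemma}
\begin{proof}
We have $\E\sum_{s<t}F_sH_t=\E\sum_sF_s\sum_{t>s}\E[H_t\mid\calF_{t-1}]\le A'\,\E\sum_sF_s\le AA'$. The terms with $s>t$ are symmetric.
\end{proof}

\section{Algorithm}\label{sec:alg}

The algorithm uses the parameters
\[
\eps=\frac{\gamma\delta}{\ln k},\qquad
\kappa=\Big(\frac{1+2\eps}{1-2\eps}\Big)^p-1=O(\eps),\qquad
L=\lceil4^{p+2}\ln k\rceil,\qquad s_0=(10k)^{-1/m}.
\]
The constant $\gamma>0$ is small enough that $\eps\le1/10$, $\kappa\le4^{-p-1}$, and $(1+\kappa)^{\log_2k}\le1+\delta/10$.

\medskip\noindent\textbf{Strips.}
Every node $u$ holds a set of centers $C_u$, whose diameter we denote by $D_u$. Let $a^u$ be a coordinatewise median of $C_u$: in each coordinate $i$, at most half of $C_u$ lies strictly on either side of $a^u_i$. A \emph{strip} is a pair $(i,\zeta)$. It has width $w=\eps|\zeta-a^u_i|$ and defines the sets
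\[
\mathit{Left}=\{z\in C_u:z_i\le\zeta+2w\},\qquad
\mathit{Right}=\{z\in C_u:z_i\ge\zeta-2w\}.
\]
The \emph{outer} set is $\mathit{Right}$ if $\zeta>a^u_i$ and $\mathit{Left}$ if $\zeta<a^u_i$. It contains at most half of $C_u$. A center is \emph{shared} if it belongs to both sets, and \emph{peeled} if it belongs only to the outer set. We measure sets of strips with the density $p|\zeta-a^u_i|^{p-1}$. Let $Z_u$ be the measure of the strips that peel at least one center. We call $\tau_u=D_u^p/Z_u$ the \emph{time} spent at $u$.

\begin{mdframed}
\noindent\textbf{Grow-and-Prune}

\smallskip\noindent\textbf{Input:} a set $C$ of $k$ centers and $\delta\in(0,1)$.\\
\textbf{Output:} a threshold tree $\calT$ with at most $m$ leaves per center.
\begin{enumerate}
\item \emph{Skeleton.} Assign $C$ to the root. While some leaf $u$ has $|C_u|\ge2$, draw a strip $(i_u,\zeta_u)$ with density $p|\zeta-a_i^u|^{p-1}/Z_u$ from those that peel a center. Give $u$ two children, holding $\mathit{Left}$ and $\mathit{Right}$. Finally, label each leaf with its only center, and let $N_z$ be the number of leaves labeled $z$.

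\item \emph{Thresholds.} Independently for each internal node $u$, draw $\xi_u$ uniformly from $[\zeta_u-w_u,\zeta_u+w_u]$, where $w_u$ is the width of its strip. The cut at $u$ is $\omega_u=(i_u,\xi_u)$. The \emph{margin} of $z\in C_u$ at $u$ is $\sigma_u(z)=|z_{i_u}-\xi_u|/w_u$.

\item \emph{Test.} Start over unless all of the following hold.
\begin{enumerate}[(G1)]
\item $\sum_zN_z\le(1+\delta)k$, and $N_z\le L$ for every $z$.
\item For every path from the root and every $D>0$, the nodes on the path with $D\le D_u<2D$ have total time at most $L$.
\item No center is shared with margin at most $s_0$ at $m$ different nodes.
\end{enumerate}

\item \emph{Pruning.} Consider the path to a leaf labeled $z$. A node on this path is a \emph{detour} if the path takes the side of the cut that does not contain the point $z$. The \emph{score} of the leaf is the largest margin of $z$ at a detour, or $0$ if there are none. For each $z$, keep the $\min\{m,N_z\}$ leaves with the smallest scores, breaking ties in favor of fewer detours. Delete all subtrees without kept leaves, and replace each node that has a single child by that child.
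\end{enumerate}
\end{mdframed}

Both children of $u$ hold proper nonempty subsets of $C_u$, so the skeleton is finite. Step~1 can be aborted as soon as there are more than $(1+\delta)k$ leaves, so one attempt takes polynomial time. The bounds on the number of leaves in Theorems~\ref{thm:main} and~\ref{thm:general} hold by construction.

In Sections~\ref{sec:alg}--\ref{sec:approx}, nodes and paths refer to the tree \emph{before} pruning. We record a few immediate properties.
\begin{enumerate}[(P1)]
\item The cut $\omega_u$ has a center of $C_u$ on each side. Indeed, it separates a peeled center from $a^u$.
\item If $z\in C_u$, then $z$ belongs to the child on its own side of $\omega_u$. If also $\sigma_u(z)\le1$, then $z$ is shared. We call the path of the point $z$ its \emph{home path}. It ends in a kept leaf labeled $z$.
\item Center $z$ is shared at exactly $N_z-1$ nodes. Given the skeleton, the thresholds are independent, and $\sigma_u(z)\le s$ has probability at most $s$.
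\item If the path of $x$ visits a node $u$ whose subtree has a kept leaf, then $\calT(x)\in C_u$.
\end{enumerate}

\section{Proof Overview}

This section is informal. Consider a point $x$ that is displaced from its center $c$ by a fraction $t$ of the range of every coordinate. Normalize costs so that a correct assignment costs $t^p$ and a wrong one costs $1$. Typically, $c$ meets $O(\log k)$ cuts, and each comes within $t$ of $c$ with probability about $t$. With $m$ leaves, $c$ can repair the $m-1$ cuts closest to it. So $x$ is lost only if $m$ cuts come within $t$ of $c$, and the ratio is about
\[
\min\{1,t\log k\}^m/t^p .
\]
If $m\ge p$, this is at most $\log^pk$ for all $t$ simultaneously. If $m<p$, it grows as $t\to0$. But once $t$ falls below about $k^{-1/m}$, a union bound rules out the bad event for all centers. This is the role of (G3), and the source of the factor $k^{p/m-1}$.

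Two difficulties remain. First, a center does not know which cut is closest until the tree is finished, and ordinarily the position of one cut affects all later cuts. Fixing the skeleton first removes this dependence.

Second, the nodes containing $c$ may span many distance scales, and the estimate above charges each scale separately. Suppose that a cut separates $x$ from $c$ at a node of diameter $D$, and that a \emph{fallback} center at distance $M\ll D$ lies on the side of $x$. Then $x$ is likely to follow the fallback until the diameter is much smaller than $D$. This leaves $O(\log\log k)$ relevant scales per cut when $m>p$, and $O(\log k)$ when $m\le p$.

For $m=p=2$, saving the last logarithm requires more care. The loss of $x$ implies that a second cut passes very close to $c$, and this cut may well separate $x$ from the fallback. We show that the fallback then usually spends \emph{its own} second leaf on that very cut.

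\section{Number of Leaves and Success of the Test}

We begin with the behavior of a single node.

\begin{lemma}\label{lem:node}
Condition on $C_u$, where $|C_u|\ge2$. Let $a=a^u$ and $z,z'\in C_u$.
\begin{enumerate}[(a)]
\item $\|z-a\|^p\le2D_u^p$.
\item Center $z$ is peeled with probability $(1+2\eps)^{-p}\|z-a\|^p/Z_u$. The probability that $z$ is shared and $i_u=i$ is at most $\kappa(1+2\eps)^{-p}|z_i-a_i|^p/Z_u$.
\item If $\|z-z'\|\ge D_u/2$, then with probability at least $4^{-p}\tau_u$, no child of $u$ contains both $z$ and $z'$. In particular, $\tau_u\le4^p$.
\item The density of $\omega_u$ at $(i,\xi)$ is $O(\tau_u|\xi-a_i|^{p-1}/D_u^p)$. Also, $w_u\ge\eps|\xi_u-a_{i_u}|/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For each $i$, at least half of the centers $z''\in C_u$ satisfy $|z_i-z''_i|\ge|z_i-a_i|$. So the average of $\|z-z''\|^p$ over $C_u$ is at least $\|z-a\|^p/2$.

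(b) Let $b=|z_i-a_i|$ and $\eta=|\zeta-a_i|$. A strip $(i,\zeta)$ can peel or share $z$ only if $\zeta$ and $z_i$ are on the same side of $a_i$. It then peels $z$ when $\eta<b/(1+2\eps)$, and shares $z$ when $b/(1+2\eps)\le\eta\le b/(1-2\eps)$. Integrate $p\eta^{p-1}$ over these ranges.

(c) The strips $(i,\zeta)$ with $\zeta$ between $z_i$ and $z'_i$ have measure at least $\sum_i2^{1-p}|z_i-z'_i|^p\ge2\cdot4^{-p}D_u^p$. By (a) and the computation in (b), the strips that share $z$ or $z'$ have measure at most $4\kappa D_u^p\le4^{-p}D_u^p$. Each remaining strip puts one of the two centers only in $\mathit{Left}$ and the other only in $\mathit{Right}$. In particular, it peels one of them.

(d) A threshold $\xi$ can arise only from strips on the same side of $a_i$ with $|\xi-a_i|/(1+\eps)\le\eta\le|\xi-a_i|/(1-\eps)$. This gives the bound on $w_u$. The density is at most the integral of $p\eta^{p-1}/(2\eps\eta Z_u)$ over this range, whose length is $O(\eps|\xi-a_i|)$.
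\end{proof}

Next, we bound an exponential moment of the number of leaves of a center.

\begin{lemma}\label{lem:moment}
Let $z\in C_u$, and let $N_z^u$ be the number of leaves labeled $z$ in the subtree of $u$. Then $\E[2^{N_z^u-1}\mid C_u]\le1+\delta/9$.
\end{lemma}
\begin{proof}
For integers $0\le j\le\log_2k$, define $\theta_j$ by $1-1/\theta_j=(1+\kappa)^j/2$. Then $2\le\theta_j\le2/(1-\delta/10)\le2(1+\delta/9)$. We show by induction on $|C_u|$ that $\E\,2^{N_z^u}\le\theta_j$ whenever $|C_u|<2^{j+1}$. This is clear if $|C_u|=1$. Otherwise, let $\alpha$ and $\beta$ be the probabilities that $z$ is peeled and shared. By Lemma~\ref{lem:node}(b), $\beta\le\kappa\alpha$. Both children have fewer centers than $u$, and the outer child has fewer than $2^j$. Given the strip, the two subtrees are independent. Hence
\[
\E\,2^{N_z^u}\le\alpha\theta_{j-1}+\beta\theta_{j-1}\theta_j+(1-\alpha-\beta)\theta_j
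=\theta_j+\beta\theta_j(\theta_{j-1}-1)-\alpha(\theta_j-\theta_{j-1}).
\]
The definition of $\theta_j$ gives $\theta_j-\theta_{j-1}=\kappa\theta_j(\theta_{j-1}-1)$, so the right-hand side is at most $\theta_j$.
\end{proof}

\begin{lemma}\label{lem:test}
An attempt passes the test with probability at least $1/2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:moment}, $\E[N_z-1]\le\E[2^{N_z-1}-1]\le\delta/9$. By Markov's inequality, each of the events
\[
\textstyle\sum_zN_z>(1+\delta)k\qquad\text{and}\qquad\max_z2^{N_z-1}>10k
\]
has probability at most $1/9$. If neither occurs, (G1) holds. By (P3), condition (G3) fails with probability at most $s_0^m\sum_z\E\binom{N_z-1}{m}\le s_0^m\sum_z\E\,2^{N_z-1}\le1/9$.

For (G2), fix two centers $z\ne z'$ and consider the following walk from the root. At each node, move to a uniformly random child among those containing both centers, and die if there is none. Let $S$ be the total time of the nodes with $D_u\le2\|z-z'\|$ that the walk has survived so far. By Lemma~\ref{lem:node}(c), $\one\{\text{alive}\}\exp(4^{-p}S)$ is a supermartingale. So $S$ reaches $L-4^p$ with probability at most $\exp(1-4^{-p}L)\le3k^{-16}$.

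Now take a skeleton that violates (G2) and has $\max_z2^{N_z-1}\le10k$. Let $v$ be the last of the nodes in a violation, and let $z,z'\in C_v$ be at distance $D_v$. All nodes in the violation have $D_u\le2\|z-z'\|$. The walk for this pair reaches $v$ with probability at least $2^{-(N_z-1)}\ge1/(10k)$, and then $S\ge L-4^p$. Thus, such skeletons have probability at most $k^2\cdot10k\cdot3k^{-16}\le1/18$. The four failure probabilities add up to at most $1/2$.
\end{proof}

\section{Approximation Factor}\label{sec:approx}

Fix a point $x$. Let $c$ be its closest center, $\rho=\|x-c\|$, and $\Delta=\|x-\calT(x)\|$. If $\rho=0$, then $\Delta=0$ by (P2) and (P4), so assume that $\rho>0$. We write
\[
\sigma_u=\sigma_u(c),\qquad M_z=\|x-z\|,\qquad B=\eps^{1-p}\rho^p .
\]
Note that $LB=O(\delta^{1-p}\log^pk)\,\rho^p$.

We analyze a single attempt, without conditioning on the test. Let $\calG$ be the event that it passes. Let $\calG_0\supseteq\calG$ be the event that (G1) and (G2) hold, which depends only on the skeleton. By Lemma~\ref{lem:test}, the expected cost of $x$ in the output is at most $2\,\E[\one_{\calG}\Delta^p]$.

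\subsection{The Critical Node}

The \emph{exit node} $e$ is the last node on the path of $x$ whose subtree has a kept leaf labeled $c$. By (P4), $\Delta\le\rho+D_e$. Let $\calE=\calG\cap\{D_e\ge\rho\}$. On $\calG\setminus\calE$, we have $\Delta\le2\rho$. So it suffices to bound $\E[\one_\calE\Delta^p]$.

Suppose that $\calE$ occurs. Then $e$ is an internal node, and its cut separates $x$ from $c$. To see this, follow the point $c$ down from $e$ to a leaf. The detours of this leaf form a proper subset of the detours of any other leaf labeled $c$ below $e$. So this leaf is kept, and $x$ must take the other side of $\omega_e$.

Among the nodes from the root to $e$ (inclusive) whose cuts separate $x$ from $c$, let $g$ be the one with the largest margin $\sigma_g$. We call $g$ the \emph{critical node}. We have $\Delta\le2D_e\le2D_g$.

\begin{claim}\label{cl:critical}
On $\calE$, either $\sigma_g>1$, or $c$ is shared with margin at most $\sigma_g$ at $m$ or more nodes. In both cases, $\sigma_g>s_0$.
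\end{claim}
\begin{proof}
If $\sigma_g\le1$, then $\sigma_e\le1$, so $c$ is shared at $e$. Follow $x$ through $e$, and follow $c$ afterwards. We arrive at a leaf labeled $c$ that has score $\sigma_g$ and is not kept. Hence, $m+1$ leaves labeled $c$ have score at most $\sigma_g$. The union of their paths has $m$ branching nodes, and each is a detour for one of these leaves. The last assertion follows from (G3).
\end{proof}

Let $\Omega$ be the set of cuts that separate $x$ from $c$ and have some center of $C$ on the side of $x$. The \emph{fallback} of such a cut is the closest center to $x$ on that side, with ties broken in a fixed way. It does not depend on the tree. Let $\Omega_z$ be the set of cuts with fallback $z$. Let $\nu$ be the measure on cuts with density $p|\xi-c_i|^{p-1}$. Then
\begin{equation}\label{eq:nu}
\sum_z\nu(\Omega_z)=\nu(\Omega)\le\rho^p .
\end{equation}
Call a node $u$ \emph{active} if $c\in C_u$, $D_u\ge\rho$, and $\omega_u$ separates $x$ from $c$. On $\calE$, both $e$ and $g$ are active. By (P1), the cut of an active node lies in some $\Omega_z$, and $M_z\le\rho+D_u\le2D_u$. We define the \emph{gap} of $u$ as
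\[
n(u)=\lfloor\log_2(D_u/M_z)\rfloor\ge-1 .
\]

\subsection{Cost of Separation}

We generate the attempt one internal node at a time, in breadth-first order, drawing the strip and the threshold of a node together. This does not change the distribution. We write $\E_u$ for the expectation given everything drawn before $u$ is processed.

Call an internal node $u$ \emph{regular} if the path from the root to $u$ (inclusive) satisfies (G2), and every center lies in at most $L$ leaves of the current tree just before $u$ is processed. Regularity is known before $u$ is processed, and it does not depend on the thresholds. On $\calG_0$, all internal nodes are regular. For every center $z$ and every $D>0$, we always have
\begin{equation}\label{eq:time}
\sum_{u\text{ regular}:\ z\in C_u,\ D\le D_u<2D}\tau_u\le L\cdot\min\{L,N_z\}.
\end{equation}
Indeed, just before the last regular node is processed, the nodes in the sum are covered by at most $\min\{L,N_z\}$ paths of the current tree. Each path contributes at most $L$.

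Let $U_{n,z}$ be the set of regular active nodes with gap $n$ and fallback $z$, and let $U_n=\bigcup_zU_{n,z}$. Whether $u\in U_{n,z}$ is determined by the skeleton and $\xi_u$. Define the \emph{weight} of an active node as $W(u)=\sigma_u^{p-1}D_u^p$. If $\omega_u=(i,\xi)$, then Lemma~\ref{lem:node}(d) gives $\sigma_u\le2|\xi-c_i|/(\eps|\xi-a_i^u|)$. When we multiply $W(u)$ by the density of $\omega_u$, the powers of $|\xi-a^u_i|$ cancel. Thus
\begin{equation}\label{eq:key}
\E_u\big[W(u)\one\{u\in U_{n,z}\}\big]\lesssim
\eps^{1-p}\nu(\Omega_z)\,\tau_u\cdot
\one\{u\text{ regular},\ c\in C_u,\ 2^nM_z\le D_u<2^{n+1}M_z\}.
\end{equation}

Our first estimate applies to every gap.

\begin{lemma}\label{lem:weight}
For every fixed $b\ge0$ and every $n\ge-1$, we have $\E\big[N_c^b\sum_{u\in U_n}W(u)\big]\lesssim LB$, where the constant may also depend on $b$.
\end{lemma}
\begin{proof}
We may assume that $b\ge1$. Let $N(u)\le N_c$ be the number of leaves containing $c$ just before $u$ is processed. Just after, there are at most $2N(u)$ such leaves. By Lemma~\ref{lem:moment}, each of them produces a number of final leaves labeled $c$ whose $b$-th moment is $O(1)$. By Minkowski's inequality, the conditional expectation of $N_c^b$ just after $u$ is processed is $O(N(u)^b)$.

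So in the term of $u$, we may replace $N_c^b$ by $N(u)^b$, which is known before $u$ is processed. We then apply \eqref{eq:key}, bound $N(u)$ by $N_c$, and sum over $u$ using \eqref{eq:time}. This gives
\[
\E\Big[N_c^b\sum_{u\in U_{n,z}}W(u)\Big]\lesssim\eps^{1-p}\nu(\Omega_z)\,L\,\E\big[N_c^{b+1}\big]\lesssim\eps^{1-p}\nu(\Omega_z)\,L .
\]
Sum over $z$ and use \eqref{eq:nu}.
\end{proof}

The second estimate uses the fallback and is effective for large gaps.

\begin{lemma}\label{lem:fallback}
For every $n\ge0$,
\[
\E\Big[\one_{\calG_0}\sum_{u\in U_n}\sigma_u^{p-1}\min\{\Delta,2D_u\}^p\Big]\lesssim L^42^{-n/2}B .
\]
\end{lemma}
\begin{proof}
Fix $z$ and let $\lambda=2^{n/2}M_z$. Call a regular node $v$ a \emph{threat} if $z\in C_v$, $D_v>\lambda$, and $\omega_v$ separates $x$ from $z$. Let $H(v)$ be the indicator that $v$ is a threat. For a regular node with $z\in C_v$ and $D_v>\lambda\ge M_z$, Lemma~\ref{lem:node}(a,d) and H\"older's inequality give
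\[
\E_v[H(v)]\lesssim\frac{\tau_v}{D_v^p}\sum_i|x_i-z_i|\big(|z_i-a_i^v|+|x_i-z_i|\big)^{p-1}
\lesssim\frac{\tau_vM_z}{D_v}.
\]
Applying \eqref{eq:time} with $D=\lambda,2\lambda,4\lambda,\dots$, we get $\sum_v\E_v[H(v)]\lesssim L^22^{-n/2}$. By \eqref{eq:time}, the sum of \eqref{eq:key} over $u$ is always $O(L^2\eps^{1-p}\nu(\Omega_z))$. So Lemma~\ref{lem:product} yields
\begin{equation}\label{eq:pairs}
\E\Big[\sum_{u\in U_{n,z}}W(u)\Big(2^{-n/2}+\sum_{v\ne u}H(v)\Big)\Big]\lesssim L^42^{-n/2}\eps^{1-p}\nu(\Omega_z).
\end{equation}

Suppose that $\calG_0$ occurs and $u\in U_{n,z}$. Node $u$ is not a threat, because its cut leaves $z$ on the side of $x$. If there is no threat on the path of $x$, then $x$ follows the home path of $z$ to a node of diameter at most $\lambda$. In this case, (P4) gives
\begin{equation}\label{eq:safe}
\Delta\le M_z+\lambda\le2\lambda\le2\cdot2^{-n/2}D_u .
\end{equation}
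So in all cases, $\min\{\Delta,2D_u\}^p\le(2D_u)^p\big(2^{-n/2}+\sum_{v\ne u}H(v)\big)$. Apply \eqref{eq:pairs} and sum over $z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Let $Y_n=\E[\one_\calE\one\{n(g)=n\}\Delta^p]$. We need to bound $\sum_{n\ge-1}Y_n$.

Call $u$ \emph{crowded} if $\sigma_u>1$, or if $c$ is shared with margin at most $\sigma_u$ at $m-1$ or more nodes other than $u$. By Claim~\ref{cl:critical}, $g$ is crowded and $\sigma_g>s_0$. Given the skeleton and $\xi_u$, node $u$ is crowded with probability at most $\min\{1,N_c\sigma_u\}^{m-1}$, by (P3). Hence
\begin{equation}\label{eq:crowded}
Y_n\le2^p\,\E\sum_{u\in U_n}D_u^p\,\min\{1,N_c\sigma_u\}^{m-1}\,\one\{\sigma_u>s_0\}.
\end{equation}
Let $K=1$ if $m\ge p$, and $K=s_0^{m-p}=O(k^{p/m-1})$ if $m<p$. In both cases, each term in \eqref{eq:crowded} is at most $KN_c^{p-1}W(u)$. By Lemma~\ref{lem:weight},
\begin{equation}\label{eq:one-gap}
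Y_n\lesssim KLB .
\end{equation}

Now let $n\ge0$ and $s=2^{-n/(4p)}$. By Lemma~\ref{lem:fallback}, the outcomes with $\sigma_g>s$ contribute to $Y_n$ at most
\begin{equation}\label{eq:large-margin}
O\big(s^{1-p}L^42^{-n/2}B\big)=O\big(L^42^{-n/4}B\big).
\end{equation}
If $s\le s_0$, there are no other outcomes. So, for a suitable $n_0=O(\log k)$,
\begin{equation}\label{eq:tail}
\sum_{n>n_0}Y_n\lesssim B .
\end{equation}
Together with \eqref{eq:one-gap}, this gives $\sum_nY_n\lesssim KL^2B$, which is the required bound for $m\le p$.

Let $m>p$. We bound the outcomes with $\sigma_g\le s$ by the terms of \eqref{eq:crowded} with $\sigma_u\le s$. Each such term is at most $s^{m-p}N_c^{m-1}W(u)$. So these outcomes contribute $O(2^{-n(m-p)/(4p)}LB)$ to $Y_n$. Combining this with \eqref{eq:large-margin}, we see that the gaps $n>16\log_2L$ contribute $O(LB)$ in total. For the other gaps, we use \eqref{eq:one-gap}. Thus $\sum_nY_n\lesssim LB\log L$, as required. \qed

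\subsection{Proof of Theorem~\ref{thm:main}}

Let $p=m=2$. We show that $\E[\one_\calE\Delta^2]\lesssim LB\log L$.

For $m=2$, the pruning rule is simple. If $N_z\ge2$, consider the nodes on the home path of $z$ at which $z$ is shared. Call the one with the smallest margin the \emph{fork} of $z$. The first detour of any leaf labeled $z$ lies on the home path. Hence, the second kept leaf of $z$ is the one whose only detour is the fork.

Let $y$ be the fork of $c$, if it exists. On $\calE$, the following hold.
\begin{itemize}
\item Both children of $y$ lead to kept leaves labeled $c$. So $y\ne e$, and if $y$ lies on the path of $x$, then it lies above $e$.
\item The path to $e$ extends to a kept leaf labeled $c$. So $y$ is the only node above $e$ that can separate $x$ from $c$, and $g\in\{e,y\}$.
\item If $\sigma_e\le1$, then $c$ is shared at $e$, and $y$ exists. If, in addition, $g=e$, then $\sigma_y\le\sigma_e$. This follows from the choice of $g$ if $y$ lies above $e$ and separates $x$ from $c$. Otherwise, $e$ is on the home path of $c$, and it follows from the choice of $y$.
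\end{itemize}
Let $n_1=\lceil12\log_2L\rceil$. We divide $\calE$ into five cases and bound the contribution of each to $\E[\one_\calE\Delta^2]$.

\medskip\noindent\textbf{Case 1: $n(e)\le n_1$ and $g=e$.}
By \eqref{eq:one-gap}, the contribution is $O(n_1LB)$.

\medskip\noindent\textbf{Case 2: $n(e)\le n_1$ and $g=y$.}
Here $x$ is separated from $c$ twice, first at $y$ and then at $e$. For this case, we generate only the path of $x$, from the top down. We stop before the first node that does not contain $c$, has diameter less than $\rho$, or makes the path violate (G2). Let $P$ be the set of processed nodes. In Case~2, it includes $y$ and $e$.

Let $j(u)=\lfloor\log_2D_u\rfloor$. For an integer $j$, let $S_j$ be the union of the sets $\Omega_z$ with $2^{j-n_1-1}<M_z<2^{j+2}$. Since $-1\le n(e)\le n_1$, we have $\omega_e\in S_{j(e)}$. Define
\[
\beta_j=\sqrt{\nu(S_j)}\qquad\text{and}\qquad\bar\beta_j=\sum_{j'\le j}2^{j'-j}\beta_{j'} .
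\]
Each cut lies in at most $n_1+3$ sets $S_j$. By the triangle inequality in $\ell_2$, we get $\sum_j\bar\beta_j^2\le4\sum_j\beta_j^2\lesssim n_1\rho^2$. Let $I(v)$ be the indicator that $c$ is shared at $v$ and $\omega_v$ separates $x$ from $c$. In Case~2,
\begin{equation}\label{eq:twice}
\Delta^2\le4\sum_{v\in P}I(v)\sum_{u\in P\text{ below }v}D_u^2\,\one\{\omega_u\in S_{j(u)}\}.
\end{equation}

We first bound the inner sum. Let $l_i$ be the Lebesgue measure of $\{\xi:(i,\xi)\in S_j\}$. This set lies on one side of $c_i$, so $\sum_il_i^2\le\nu(S_j)$. By Lemma~\ref{lem:node}(a,d) and the Cauchy--Schwarz inequality, a node $u\in P$ with $j(u)=j$ has $\omega_u\in S_j$ with conditional probability
\[
\lesssim\frac{\tau_u}{D_u^2}\sum_il_i\big(|c_i-a_i^u|+|x_i-c_i|\big)\lesssim\frac{\tau_u\beta_j}{D_u}.
\]
The nodes of $P$ with a given value of $j(u)$ have total time at most $L$. So, given everything up to and including $v$, the inner sum in \eqref{eq:twice} has expectation $O(LD_v\bar\beta_{j(v)})$.

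Let $r_v=\|c-a^v\|$. If $c$ is shared at $v$ and $\omega_v=(i,\xi)$, then $|\xi-a^v_i|\le2|c_i-a^v_i|$. By Lemma~\ref{lem:node}(d) and the Cauchy--Schwarz inequality, $I(v)$ has conditional expectation $O(\tau_vr_v\rho/D_v^2)$. Therefore, the right-hand side of \eqref{eq:twice} has expectation
\[
\lesssim L\rho\;\E\sum_{v\in P}\tau_v\frac{r_v}{D_v}\bar\beta_{j(v)}
\le L\rho\,\Big(\E\sum_{v\in P}\frac{\tau_vr_v^2}{D_v^2}\Big)^{1/2}\Big(L\sum_j\bar\beta_j^2\Big)^{1/2}.
\]
By Lemma~\ref{lem:node}(b), $\tau_vr_v^2/D_v^2$ is at most twice the probability that $c$ is peeled at $v$. After $c$ is peeled, $P$ either ends or continues in the outer child, which has at most half of the centers. So $c$ is peeled $O(\log k)$ times along $P$. The contribution of Case~2 is thus $O(L^2\sqrt{n_1}\,\rho^2)=O(n_1LB)$.

\medskip\noindent\textbf{Case 3: $n(e)>n_1$ and $\sigma_e>1$.}
By Lemma~\ref{lem:fallback}, the contribution is $\lesssim\sum_{n>n_1}L^42^{-n/2}B\lesssim B$.

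\medskip\noindent\textbf{Case 4: $n(e)>n_1$, $\sigma_e\le1$, and $\sigma_y>L\sigma_e$.}
Then $g=y$, and $c$ is shared with margin less than $\sigma_g/L$ at a node other than $g$, namely $e$. Given the skeleton and $\xi_u$, a node $u$ has this property with probability at most $N_c\sigma_u/L$. So the outcomes with $n(g)=n$ contribute at most $\frac4L\E[N_c\sum_{u\in U_n}W(u)]\lesssim B$. Using this for $n\le n_0$ and \eqref{eq:tail} for $n>n_0$, we get a total of $O(LB)$.

\medskip\noindent\textbf{Case 5: $n(e)>n_1$, $\sigma_e\le1$, and $\sigma_y\le L\sigma_e$.}
Fix $n>n_1$ and $z$, and consider the outcomes with $e\in U_{n,z}$. Define $\lambda$, threats, and $H$ as in Lemma~\ref{lem:fallback}. If $v$ is regular, $D_v>\lambda$, and $c$ is shared at $v$, let
\[
H'(v)=|x_{i_v}-z_{i_v}|/w_v .
\]
Otherwise, let $H'(v)=0$. This quantity depends only on the skeleton. If $c$ is shared at $v$ and $i_v=i$, then $w_v\ge\eps|c_i-a_i^v|/2$. So, for regular $v$ with $c\in C_v$ and $D_v>\lambda$, Lemma~\ref{lem:node}(a,b) gives
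\[
\E_v[H'(v)]\lesssim\frac{\tau_v}{D_v^2}\sum_i|c_i-a_i^v|\,|x_i-z_i|\lesssim\frac{\tau_vM_z}{D_v}.
\]
This is the bound we had for $H$. Hence, \eqref{eq:pairs} remains true with $H+H'$ in place of $H$.

Let $J(u,v)$ be the indicator that either $H'(v)>1$, or $z$ is shared with margin at most $H'(v)$ at a node other than $u$ and $v$.

\begin{claim}\label{cl:rescue}
If no node other than $e$ and $y$ is a threat and $J(e,y)=0$, then $\Delta\le2\lambda$.
\end{claim}
\begin{proof}
Recall that $e$ is not a threat. If the path of $x$ has no threat, we use \eqref{eq:safe}. Otherwise, $y$ is the only threat, and it lies on this path above $e$. The nodes above $y$ contain $z$ and have diameter greater than $\lambda$, so they do not separate $x$ from $z$. Thus, the home path of $z$ parts with the path of $x$ at $y$. In particular, it avoids $e$.

Since $\omega_y$ separates $x$ from $z$, we have $\sigma_y(z)\le H'(y)\le1$. So $z$ is shared at $y$. As $J(e,y)=0$, its margin is larger at every other node of its home path where it is shared. That is, $y$ is also the fork of $z$. There are no more threats, so $x$ follows the path to the second kept leaf of $z$ until the diameter is at most $\lambda$. By (P4), $\Delta\le M_z+\lambda\le2\lambda$.
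\end{proof}

We now sum over all candidates $u$ for $e$ and $v$ for $y$. By Claim~\ref{cl:rescue}, on the outcomes under consideration,
\[
\Delta^2\le4\cdot\one_{\calG_0}\sum_{u\in U_{n,z}}D_u^2\sum_{\substack{v\ne u\\ c\text{ shared at }v}}\one\{\sigma_v\le L\sigma_u\}\Big(2^{-n}+\sum_{v'\ne u,v}H(v')+J(u,v)\Big).
\]
For the term of $u$, condition on $\xi_u$ and on a skeleton in $\calG_0$. The event $\sigma_v\le L\sigma_u$ then depends only on $\xi_v$ and has probability at most $L\sigma_u$. The expression in parentheses does not depend on $\xi_v$. By (P3) and (G1), the expectation of $J(u,v)$ is at most $LH'(v)$, and there are at most $L$ choices of $v$. So the right-hand side has expectation at most
\[
4L^2\,\E\Big[\sum_{u\in U_{n,z}}W(u)\Big(2^{-n}+\sum_{v\ne u}\big(H(v)+H'(v)\big)\Big)\Big]\lesssim L^62^{-n/2}\eps^{-1}\nu(\Omega_z).
\]
Summing over $z$ and $n>n_1$, we get $O(B)$.

\medskip
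The five cases add up to $O(n_1LB)=O(\frac1\delta\log^2k\log\log k)\,\rho^2$. \qed

\section{Lower Bounds for Trees with $m$ Leaves per Cluster}

In this section, we prove Theorem~\ref{thm:lower}. We give one instance for each of the two terms. The instance for the larger term then proves the theorem.

Both instances have the same form. Let $d=\lceil100\ln k\rceil$, $q\ge60$, and $[q]=\{1,\dots,q\}$. Let $C\subset[q]^d$ be a set of $k'\le k$ centers such that
\begin{equation}\label{eq:far}
\|z-z'\|_1\ge qd/10\quad\text{for all distinct }z,z'\in C.
\end{equation}
Then $\|z-z'\|\ge qd^{1/p}/10$. The \emph{cloud} of $z$ is the set $z+\{-1,0,1\}^d$. The data set $X$ consists of the $k'$ clouds, together with $k-k'$ isolated points placed sufficiently far from the clouds and from each other. We have $\OPT_k(X)\le k'3^dd$.

Fix a tree $\calT$ with at most $k$ clusters and at most $m$ leaves per cluster. Call $z\in C$ \emph{broken} if its cloud meets more than $m$ leaves. Call $z$ \emph{spoiled} if it is broken or lies in the same leaf as another point of $C$.

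\begin{lemma}\label{lem:spoiled}
If $S$ centers are spoiled, then $\cost(X,\calT)\ge\Omega(q^pS/k')\cdot\OPT_k(X)$.
\end{lemma}
\begin{proof}
If an isolated point shares a cluster with another data point, the bound holds because they are far apart. So we may assume that at most $k'$ clusters meet the clouds, and we consider only these. A cluster \emph{serves} $z\in C$ if its center is within distance $qd^{1/p}/30$ of $z$. Each cluster serves at most one $z$. A point in the cloud of $z$ costs at least $(q/60)^pd$ unless its cluster serves $z$. Call $z$ \emph{expensive} if at least a $3^{-m}$ fraction of its cloud lies in clusters that do not serve it. Let $R$ be the number of expensive centers. Then $\cost(X,\calT)\ge R\,3^{d-m}(q/60)^pd$, so it suffices to show that $S\le4R$.

A nonempty part of a cloud that is defined by at most $m$ cuts contains at least a $3^{-m}$ fraction of the cloud. Suppose that $z$ is broken. The first $m$ nodes that split its cloud, in breadth-first order, divide it into $m+1$ such parts, which lie in disjoint subtrees. Any one cluster misses one of them. So $z$ is either expensive or served by two or more clusters. There are at most $k'$ clusters, so the number of centers served twice or more is at most the number of unserved centers. The latter are expensive. Hence, at most $2R$ centers are broken or expensive.

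Suppose that $z$ is neither. Fewer than $m$ nodes split its cloud, so the leaf containing $z$ holds at least a $3^{-m}$ fraction of the cloud. The cluster of this leaf must then serve $z$. Thus, each leaf contains at most one such center. If this center is spoiled, its leaf also contains a broken or expensive one. Therefore, $S\le4R$.
\end{proof}

A \emph{box} is a nonempty product of integer intervals $Q=I_1\times\dots\times I_d\subseteq[q]^d$. The grid points that reach a node, if there are any, form a box. A point $z\in Q$ has a \emph{contact} in coordinate $i$ if changing $z_i$ by $+1$ or $-1$ gives a point of $[q]^d\setminus Q$. If a center has contacts in $m$ coordinates in the box of some node, then it is broken. Indeed, the corresponding $m$ neighbors leave its path at cuts in different coordinates. So they and the center reach $m+1$ different leaves.

\subsection{The Bound $\Omega(k^{p/m-1})$}

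Choose a prime $q$ between $k^{1/m}/2$ and $k^{1/m}$. For large $k$, we have $4m\le d\le q$. Fix distinct $t_1,\dots,t_d\in\mathbb F_q$, and draw independent uniformly random bijections $\pi_1,\dots,\pi_d:\mathbb F_q\to[q]$. For each polynomial $f$ over $\mathbb F_q$ of degree less than $m$, create the center
\[
\big(\pi_1(f(t_1)),\dots,\pi_d(f(t_d))\big).
\]
Then $k'=q^m$. Two centers agree in fewer than $m$ coordinates. In each other coordinate, their expected distance is $(q+1)/3$. So their expected $\ell_1$ distance is at least $qd/4$. By Hoeffding's inequality, it is less than $qd/10$ with probability at most $\exp(-0.045d)\le k^{-4}$. We may therefore fix bijections for which \eqref{eq:far} holds. By interpolation, any values in any $m$ coordinates are taken by exactly one center.

We claim that every tree spoils a center. Call an interval $I_i$ of a box \emph{proper} if $I_i\ne[q]$. Consider the box of a leaf that contains a center. If it has fewer than $m$ proper intervals, it contains at least $q$ centers, and they are spoiled. Otherwise, some node on the path to this leaf has a box with exactly $m$ proper intervals, since each cut adds at most one. In each of them, choose an endpoint that has a neighbor in $[q]\setminus I_i$. The center with these $m$ values lies in the box and has $m$ contacts, so it is broken.

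Lemma~\ref{lem:spoiled} now gives a ratio of $\Omega(q^{p-m})=\Omega(k^{p/m-1})$.

\subsection{The Bound $\Omega(\log^pk)$}

Let $q=\lfloor\ln k/(64m)\rfloor$, and draw $k'=k$ centers independently and uniformly from $[q]^d$. The expected $\ell_1$ distance between two of them is $d(q^2-1)/(3q)\ge qd/4$. As before, \eqref{eq:far} holds with probability at least $1-k^{-2}$.

Let $\vol(Q)=|Q|/q^d$. Call a box \emph{large} if $\vol(Q)>k^{-1/2}$, and \emph{medium} if $k^{-1/2}/q\le\vol(Q)\le k^{-1/2}$. For a uniformly random point of a medium box, the number of contacts is a sum of independent indicators. Its mean is at least
\[
\sum_{i:\,I_i\ne[q]}\frac1{|I_i|}\ge\frac1q\sum_i\ln\frac q{|I_i|}=\frac1q\ln\frac1{\vol(Q)}\ge\frac{\ln k}{2q}\ge32m .
\]
By Chebyshev's inequality, at most $1/8$ of the points of $Q$ have fewer than $m$ contacts.

Consider two requirements: a large box contains at least two centers, and a medium box $Q$ contains at most $k\vol(Q)/4$ centers with fewer than $m$ contacts. By the Chernoff bound, a fixed box violates its requirement with probability $\exp(-\Omega(\sqrt k/q))$. There are at most $q^{2d}=\exp(O(\log k\log\log k))$ boxes. So, for large $k$, we can fix centers that satisfy \eqref{eq:far} and the requirements for all boxes.

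Now take any tree. A center whose leaf has a large box is spoiled. For every other center, consider the first node on its path whose box is not large. This box is medium, because one cut shrinks a box that stays nonempty by a factor of at most $q$. Distinct boxes obtained in this way are disjoint. So at most $k/4$ centers have fewer than $m$ contacts in them, and the rest are broken. Hence, at least $3k/4$ centers are spoiled, and Lemma~\ref{lem:spoiled} gives a ratio of $\Omega(q^p)=\Omega(\log^pk)$. This proves Theorem~\ref{thm:lower}. \qed

\begin{thebibliography}{10}

\bibitem[Charikar and Hu(2022)]{CH22}
M.~Charikar and L.~Hu.
Near-optimal explainable $k$-means for all dimensions.
In \emph{SODA}, 2022.

\bibitem[Dasgupta et~al.(2020)Dasgupta, Frost, Moshkovitz, and Rashtchian]{DFMR20}
S.~Dasgupta, N.~Frost, M.~Moshkovitz, and C.~Rashtchian.
Explainable $k$-means and $k$-medians clustering.
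In \emph{ICML}, 2020.

\bibitem[Esfandiari et~al.(2022)Esfandiari, Mirrokni, and Narayanan]{EMN22}
H.~Esfandiari, V.~Mirrokni, and S.~Narayanan.
Almost tight approximation algorithms for explainable clustering.
In \emph{SODA}, 2022.

\bibitem[Frost et~al.(2020)Frost, Moshkovitz, and Rashtchian]{FMR20}
N.~Frost, M.~Moshkovitz, and C.~Rashtchian.
ExKMC: Expanding explainable $k$-means clustering.
arXiv:2006.02399, 2020.

\bibitem[Gamlath et~al.(2021)Gamlath, Jia, Polak, and Svensson]{GJPS21}
B.~Gamlath, X.~Jia, A.~Polak, and O.~Svensson.
Nearly-tight and oblivious algorithms for explainable clustering.
In \emph{NeurIPS}, 2021.

\bibitem[Gupta et~al.(2023)Gupta, Pittu, Svensson, and Yuan]{GPSY23}
A.~Gupta, M.~R. Pittu, O.~Svensson, and R.~Yuan.
The price of explainability for clustering.
In \emph{FOCS}, 2023.

\bibitem[Kulkarni(2026)]{K26}
J.~Kulkarni.
Early discoveries of Algorithmist I: Promise of provable algorithm synthesis at scale.
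arXiv:2603.22363, Appendix~E, 2026.

\bibitem[Makarychev and Shan(2021)]{MS21}
K.~Makarychev and L.~Shan.
Near-optimal algorithms for explainable $k$-medians and $k$-means.
In \emph{ICML}, 2021.

\bibitem[Makarychev and Shan(2022)]{MS22}
K.~Makarychev and L.~Shan.
Explainable $k$-means. Don't be greedy, plant bigger trees!
In \emph{STOC}, 2022. arXiv:2111.03193.

\bibitem[Makarychev and Shan(2023)]{MS23}
K.~Makarychev and L.~Shan.
Random cuts are optimal for explainable $k$-medians.
In \emph{NeurIPS}, 2023.

\end{thebibliography}
\end{document}
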